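# The separation needed by symmetric convex centroid penalties to detect an unknown number of communities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Community detection; Penalized clustering; Fused lasso; Resolution limit; Majorization

## Abstract

Bi-direction penalized clustering (BiPClust) starts k-means with too many centroids and relies on convex penalties to remove the surplus. We determine, up to absolute constants, how well this strategy can work when the objective is minimized globally. Consider at most $r\ge3$ communities in $\mathbb R^p$, with radius at most $\sigma$ and size ratio at most $\rho$, fitted with $K>r$ centroids. Over all convex penalties invariant under relabeling centroids and changing the signs of features, the worst-case separation needed for exact recovery is of order $\rho\sqrt r\,\sigma$. The lower bound holds even if the penalty is designed with knowledge of the true communities. With oracle tuning and $K\ge4r$, a constraint on the Euclidean fusion penalty attains this order, and the constrained form of BiPClust needs exactly the order $\rho\sqrt{pr}\,\sigma$. The penalized form of BiPClust has no finite threshold: it can fail on five equal communities at any separation, for all tuning parameters. Dropping convexity or either symmetry reduces the required separation to $O(\sqrt\rho\,\sigma)$.

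## 1. Introduction

Communities in an attributed network are often detected by embedding the nodes in a Euclidean space and clustering the resulting vectors. The number of communities is rarely known. Yang et al. [15] proposed BiPClust to determine it during clustering. Their method starts with a generous number $K$ of centroids, applies a fused lasso to merge redundant centroids, and applies a group lasso to discard redundant features. Their theorems concern convergence to the population $K$-means centers and the selection of features, rather than the number of communities. They close by asking what other penalty functions can achieve.

Earlier theory does not answer this question. Sun et al. [14], Levrard [7], and Raymaekers and Zamar [13] analyze centroid penalties as tools for feature selection. Chen and Khalili [1] and Manole and Khalili [9] estimate the order of a mixture by fusing its parameters, but they use a likelihood and also penalize small mixing weights. The objective that charges a fixed price per cluster [4,5] has a nonconvex penalty. Li and Cao [8] study the effect of imbalance on exact recovery when the number of clusters is given.

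The closest negative results concern sum-of-norms clustering, which gives each observation its own centroid. That method recovers sufficiently separated clusters [12], but Nguyen and Mamitsuka [11] and Dunlap and Mourrat [2] found data on which it fails whatever the tuning. Their arguments treat a particular penalty with a fixed assignment of observations to centroids. In network science, modularity has a resolution limit [3], and tuning its resolution can split large communities before it separates small ones [6]. We take the idea of playing a split against a merge from that literature.

In this study, we prove a resolution limit for all symmetric convex centroid penalties at once, and we show that its worst-case order is attained. Even for $r$ equal, equally spaced communities on a line, with $r$ odd, each such penalty needs a separation of order $\sqrt r$ community radii when there is a spare centroid. With the correct number of centroids, k-means needs only a constant number of radii. All results concern global minimizers, as do the theorems in [15], and the embedding is taken as given.

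Section 2 sets up the problem and summarizes our contributions. Section 3 treats general penalties, Section 4 applies the analysis to BiPClust, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem settings

Let $z_1,\dots,z_n\in\mathbb R^p$ be an embedding whose nodes form communities $C_1,\dots,C_r$, with means $m_a$ and proportions $\pi_a=|C_a|/n$. Its radius, separation and imbalance are

$$\sigma=\max_a\max_{i\in C_a}\|z_i-m_a\|_2>0,\qquad \Delta=\min_{a\ne b}\|m_a-m_b\|_2,\qquad \rho=\frac{\pi_{\max}}{\pi_{\min}}.$$

For a centroid matrix $\mu\in\mathbb R^{K\times p}$ with rows $\mu_k$ and columns $\mu_{\cdot j}$, we consider the objective

$$W(\mu)+\Omega(\mu),\qquad W(\mu)=\frac1n\sum_{i=1}^n\min_k\|z_i-\mu_k\|_2^2. \tag{1}$$

**Definition 1. Recovery.** Assign each node to its nearest centroid, breaking ties by the smallest index. The nonempty classes are the *clusters*. A community is *recovered* if it is a cluster, and $\mu$ *recovers the embedding* if every community is recovered.

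Thus coinciding centroids count once, and unused centroids are ignored.

### 2.2. BiPClust and symmetric convex penalties

Write

$$F_1(\mu)=\sum_{k<l}\|\mu_k-\mu_l\|_1,\qquad F_2(\mu)=\sum_{k<l}\|\mu_k-\mu_l\|_2,\qquad G(\mu)=\sum_{j=1}^p\|\mu_{\cdot j}\|_2.$$

Eqs. (11) and (12) of [15] give BiPClust in a *constrained* and a *penalized* form. With the loss normalized and the constraints closed, these are

$$\min\ W(\mu)\quad\text{subject to}\quad F_1(\mu)\le s_1,\ \ G(\mu)\le s_2, \tag{2}$$

$$\min\ W(\mu)+\lambda_1F_1(\mu)+\lambda_2G(\mu),\qquad \lambda_1,\lambda_2\ge0. \tag{3}$$

**Definition 2. Admissible penalties.** A function $\Omega:\mathbb R^{K\times p}\to(-\infty,\infty]$, not identically infinite, is *admissible* if it is convex, invariant under permutations of the rows, and invariant under a sign change of any column. It is *featurewise* if it is also invariant under permutations of the columns and under permutations of the entries within any one column.

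The value $\infty$ encodes constraints. Both (2) and (3) have featurewise penalties. The lasso, ridge, group lasso and fused lasso remain admissible with arbitrary nonnegative feature weights, including adaptive ones. So do their sums and the constraints that they define.

**Definition 3. Recovery threshold.** Fix $r,\rho,p,K$ and a family of penalties. Its *threshold* is the infimum of the numbers $t$ with the following property. Every embedding in $\mathbb R^p$ with at most $r$ communities, imbalance at most $\rho$, and $\Delta\ge t\sigma$ is recovered by some minimizer of (1), for some penalty in the family.

The penalty may depend on the data and on the true communities. A lower bound on the threshold therefore applies to every tuning rule.

### 2.3. Motivations and innovations

We ask how much separation is needed when a convex penalty takes the place of the unknown number of communities. Table 1 gives the answer for $r\ge3$.

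**Table 1.** Recovery thresholds, with absolute constants implied by $\Theta$.

| Family | Range | Threshold |
|---|---|---|
| All admissible penalties | $K>r$ | $\Theta(\rho\sqrt r)$ |
| Constraints $F_2\le s$ | $K\ge4r$ | $\Theta(\rho\sqrt r)$ |
| All featurewise penalties | $K>r$ | $\Theta(\rho\sqrt{pr})$ |
| Constrained BiPClust (2) | $K\ge4r$ | $\Theta(\rho\sqrt{pr})$ |
| Penalized BiPClust (3) | $K>r\ge5$ | $\infty$ |
| Any one condition of admissibility dropped | $K\ge r$ | at most $11\sqrt\rho$ |

Two further results, both for $p=1$, show that the limit also affects approximate recovery:

- (1) on suitable Gaussian mixtures, every admissible penalty has a misclassification rate bounded below by a power of the signal-to-noise ratio (Theorem 3);
- (2) on suitable balanced data with $r$ of order $\Delta^2/\sigma^2$ and $K\ge2r$, both forms of BiPClust miss at least one seventh of the communities (Theorem 5).

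## 3. The resolution limit of admissible penalties

### 3.1. Overview of the construction

Fix $0=x_0<x_1<\dots<x_q$, put $x_{-a}=-x_a$, and let $v$ be a unit vector. A *mirror embedding* has $r=2q+1$ communities $C_{-q},\dots,C_q$ with means $m_a=x_av$. Half of the nodes of $C_a$ lie at $m_a+\sigma e_1$, and half lie at $m_a-\sigma e_1$. Each noncentral community has proportion $\pi_1$, and $C_0$ has proportion $\rho\pi_1$, where $\rho\ge1$ is rational. We call the embedding a *chain* if $x_a=a\Delta$. These data are centered, as in [15].

The obstruction has three parts. First, symmetry lets us place the spare centroids at the origin, inside $C_0$. Second, a penalty that stops them from splitting $C_0$ must shrink every other centroid by at least $\rho\sigma/2$. Third, all of this shrinkage can be undone, without increasing the penalty, by giving up the two outermost communities. The gain from the last move grows with $r$, while its cost does not.

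### 3.2. Theorem analysis

**Theorem 1.** *Consider a chain with $r=2q+1$ communities, where $q\ge1$ and $K>r$. Suppose that some minimizer of (1) recovers it.*

- *(i) If $v=e_1$ and $\Omega$ is admissible, then $\Delta\ge\frac12\rho\sigma\sqrt q$.*
- *(ii) If $v=p^{-1/2}(1,\dots,1)$ and $\Omega$ is featurewise, then $\Delta\ge\frac12\rho\sigma\sqrt{pq}$.*

The proof is in **Appendix A**. The matching upper bound holds for every arrangement of the communities.

**Theorem 2.** *Let $\|\cdot\|$ be the Euclidean norm with $\kappa=1$, or the $\ell_1$ norm with $\kappa=\sqrt p$. Let either*

$$\Phi(\mu)=\frac1K\sum_{k<l}\|\mu_k-\mu_l\|\ \text{ with }K\ge4r,\qquad\text{or}\qquad\Phi(\mu)=\sum_k\|\mu_k\|\ \text{ with }K\ge r.$$

*For every embedding with $\Delta\ge25\kappa\rho\sqrt r\,\sigma$, there is an $s\ge0$ such that $W$ attains its minimum on $\{\Phi\le s\}$ and every minimizer recovers the embedding. This remains true under the additional constraint $G\le s_2$, for all sufficiently large $s_2$.*

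The proof is in **Appendix B**. The value of $s$ constructed there uses the true communities.

For $r\ge3$, the integer $q=\lfloor(r-1)/2\rfloor$ is at least $r/4$. Theorems 1 and 2 therefore give the first four rows of Table 1, with irrational $\rho$ handled by monotonicity.

**Corollary 1.** *Let $K>r\ge3$. The threshold of the admissible penalties lies between $\frac14\rho\sqrt r$ and $25\rho\sqrt r$. That of the featurewise penalties lies between $\frac14\rho\sqrt{pr}$ and $25\rho\sqrt{pr}$. If $K\ge4r$, the same bounds hold for the constraints $F_2\le s$ and for (2), respectively.*

### 3.3. Gaussian mixtures

The lower bound does not require an exactly symmetric sample. Match the communities injectively to centroids. The *misclassification rate* is the smallest possible fraction of nodes that are not assigned to their matched centroid.

**Theorem 3.** *Let $p=1$, $r=2q+1$ and $1\le\Delta\le\sqrt{r-3}/11$. Draw $z_i=a_i\Delta+\xi_i$, where the labels $a_i$ are uniform on $\{-q,\dots,q\}$, the $\xi_i$ are standard normal, and all are independent. Almost surely, for all sufficiently large $n$, the following holds simultaneously for every $K>r$ and every admissible $\Omega$: each minimizer of (1) has misclassification rate greater than $10^{-5}r^{-2}$.*

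The proof is in **Appendix C**. Taking the smallest permitted $r$ gives a lower bound of order $\Delta^{-4}$. Assigning each node to the nearest true mean has error probability at most $e^{-\Delta^2/8}$.

### 3.4. The role of the three conditions

**Proposition 1.** *Let $K\ge r$, $\Delta\ge11\sqrt\rho\,\sigma$ and $\lambda=2\pi_{\max}\sigma^2$. Every minimizer of (1) recovers the embedding in each of the following cases:*

- *(i) $\Omega(\mu)$ is $\lambda$ times the number of distinct rows of $\mu$;*
- *(ii) $\Omega$ encodes the constraint $\mu_r=\mu_{r+1}=\dots=\mu_K$;*
- *(iii) $\Omega(\mu)=\frac{\lambda}{H}\sum_k\|\mu_k-He_1\|_2$, where $H>6rR$ and $R=\max_a\|m_a\|_2+\Delta$.*

The proof is in **Appendix D**. These penalties give up only convexity, only row symmetry, and only sign symmetry, respectively. Cases (i) and (ii) are the familiar DP-means [5] and k-means objectives, included for comparison (see also [4,8]). Case (iii) shows that a convex penalty can escape the limit by sending its spare centroids far away from the data.

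## 4. Application to BiPClust

### 4.1. The constrained and penalized forms

In [15], problem (3) is obtained from (2) through the Karush–Kuhn–Tucker conditions. Because $W$ is not convex, the two problems need not have the same solutions. They turn out to have very different recovery properties.

**Theorem 4.** *Consider a mirror embedding with $v=e_1$, $q\ge2$ and $K>r$. If some minimizer of (3) recovers it, for some $\lambda_1,\lambda_2\ge0$, then*

$$(x_q-x_{q-1})^2\ge\rho\,\sigma\,x_{q-1}.$$

The proof is in **Appendix E**. On a chain with $p=1$, the penalized form thus needs $\Delta\ge\rho\sigma(r-3)/2$. The constrained form needs only $25\rho\sqrt r\,\sigma$ when $K\ge4r$.

The gap can be unbounded. Take five equal communities on a line, with means $0$, $\pm D$ and $\pm(D+\Delta)$, where $\Delta\ge56\sigma$ and $D>\Delta^2/\sigma$. For every $K\ge20$, problem (2) recovers them with suitable tuning. For every $K\ge6$, problem (3) fails with all tunings, however large $\Delta/\sigma$ is.

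### 4.2. Failure on a constant fraction of the communities

Below the threshold, both forms of BiPClust can miss many communities at once.

**Theorem 5.** *Let $p=1$ and $\Delta>2\sigma$, and let $M>4\Delta^2/\sigma^2$ be an even integer. There is a centered embedding with $r=3M$ equal communities, radius $\sigma$ and separation $\Delta$ that has the following property. For every $K\ge2r$ and all tuning parameters, every minimizer of (2) or (3) fails to recover at least $r/7$ communities.*

The proof is in **Appendix F**.

## 5. Conclusion and discussion

This paper determines the worst-case order of separation at which symmetric convex centroid penalties can detect an unknown number of communities. Within this class, no change of penalty or tuning rule removes the factor $\rho\sqrt r$. The analysis suggests three changes to BiPClust, each of which improves its worst-case guarantee. Using constraints instead of multipliers makes the threshold finite. Using the Euclidean norm in the fusion term then removes the factor $\sqrt p$. Giving up convexity or sign symmetry reduces $\rho\sqrt r$ to $\sqrt\rho$.

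Several questions remain. Our constants are not sharp, and we have not tried to optimize the exponent in Theorem 3. The upper bounds use oracle tuning and global optimization, so they do not provide an efficient, fully data-driven algorithm. Finally, the lower bounds are worst-case statements. They do not predict the behavior of the iterative algorithm of [15] on a particular network.

## Appendix A. Proof of Theorem 1

For points $y_a\in\mathbb R^p$, one for each community, define

$$L(y)=\frac1n\sum_a\sum_{i\in C_a}\|z_i-y_a\|_2^2=V+\sum_a\pi_a\|y_a-m_a\|_2^2,$$

where $V\le\sigma^2$ is the within-community variance. If every $y_a$ is a row of $\mu$, then $W(\mu)\le L(y)$.

A *pinch* replaces two rows $x,x'$ by $(1-\theta)x+\theta x'$ and $\theta x+(1-\theta)x'$, where $0\le\theta\le1$. This is the T-transform of majorization theory [10]. The result is a convex combination of $\mu$ and a row permutation of $\mu$, so a pinch cannot increase an admissible penalty. For a featurewise penalty, the same holds for a pinch within one column.

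**Lemma A.1.** *Consider a mirror embedding with $K>r$, and let $v$ and $\Omega$ be as in either case of Theorem 1. Suppose that a minimizer of (1) recovers the embedding. Then there are numbers $0=c_0<c_1<\dots<c_q$ with*

$$c_{a-1}+c_a\ge2x_{a-1},\qquad\text{and hence}\qquad c_a>x_{a-1}\qquad(1\le a\le q), \tag{A.1}$$

*such that the matrix $\bar\mu$ with rows $\pm c_1v,\dots,\pm c_qv$ and $K-2q\ge2$ zero rows is a minimizer. Moreover, with $b_a=x_a-c_a$,*

$$W(\bar\mu)=V+2\pi_1\sum_{a=1}^qb_a^2. \tag{A.2}$$

**Proof.** Let $\mu$ be the recovering minimizer, and let $y_a$ be the centroid of $C_a$. The $y_a$ are distinct, and $W(\mu)=L(y)$.

Project every row of $\mu$ orthogonally onto $\mathbb Rv$. In case (i), this averages $\mu$ over sign changes of columns $2,\dots,p$. In case (ii), it averages $\mu$ over column permutations. Thus $\Omega$ does not increase, while $L$ strictly decreases unless every $y_a$ lies in $\mathbb Rv$. By minimality, $y_a=\eta_av$ for some real numbers $\eta_a$.

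The points at least as close to $y_a$ as to $y_b$ form a half-space. It contains the nodes of $C_a$, so it contains $m_a$. Applying this to two consecutive communities gives

$$(\eta_a-\eta_{a-1})(2x_a-\eta_a-\eta_{a-1})\ge0,\qquad(\eta_a-\eta_{a-1})(\eta_a+\eta_{a-1}-2x_{a-1})\ge0.$$

Adding these inequalities determines the sign of the first factor, and we obtain

$$\eta_{a-1}<\eta_a,\qquad2x_{a-1}\le\eta_{a-1}+\eta_a\le2x_a\qquad(-q<a\le q). \tag{A.3}$$

Obtain $\mu'$ from $-\mu$ by exchanging the rows belonging to $C_a$ and $C_{-a}$, for each $a\ge1$. Put $\bar\mu=(\mu+\mu')/2$. This matrix has the stated form, with $c_a=(\eta_a-\eta_{-a})/2$. The ordering of the $c_a$ and (A.1) follow from (A.3) at the indices $a$ and $1-a$.

Admissibility gives $\Omega(\bar\mu)\le\Omega(\mu)$. The function $L$ is convex and invariant under $(y_a)\mapsto(-y_{-a})$, so

$$W(\bar\mu)\le V+2\pi_1\sum_{a=1}^qb_a^2\le L(y)=W(\mu).$$

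Minimality forces equality throughout. ∎

**Proof of Theorem 1.** Put $\kappa=1$ in case (i) and $\kappa=\sqrt p$ in case (ii), so that $\langle v,e_1\rangle=1/\kappa$.

*Step 1: every noncentral centroid is shrunk.* Fix $a\ge1$ and a small $t>0$. In $\bar\mu$, replace $c_av$ and one zero row by $c_av-te_1$ and $te_1$. This is a pinch in case (i) and a pinch within the first column in case (ii). Hence $\Omega$ does not increase.

Assign $C_a$ to $c_av-te_1$, and assign the nodes of $C_0$ at $\sigma e_1$ to $te_1$. The rest of $C_0$ uses a remaining zero row, and the other communities keep their centroids. By (A.2), $W$ changes by at most

$$\pi_1\Big(\frac{2b_at}{\kappa}+t^2\Big)+\frac{\rho\pi_1}{2}(t^2-2\sigma t).$$

This must be nonnegative. Letting $t\downarrow0$ gives $b_a\ge\kappa\rho\sigma/2$.

*Step 2: the total shrinkage is bounded.* Starting again from $\bar\mu$, replace the pair $\pm c_av$ by $\pm x_{a-1}v$ for every $a=1,\dots,q$. By (A.1), these are pinches. The new matrix contains every community mean except $\pm x_qv$, so its loss is at most $V+2\pi_1\Delta^2$. Minimality and (A.2) now give

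$$\Delta^2\ge\sum_{a=1}^qb_a^2\ge\frac{q\kappa^2\rho^2\sigma^2}{4}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Put $\lambda=18\pi_{\max}\sigma$ and $E=\kappa\rho\sqrt r\,\sigma\ge\sigma$. The continuous, coercive function

$$\Lambda(\nu)=L(\nu_1,\dots,\nu_r)+\lambda\Phi(\nu)$$

has a minimizer $\mu^*$. Set $s=\Phi(\mu^*)$, and take any $s_2\ge G(\mu^*)$ if the second constraint is present.

On $\{\Phi\le s\}$, the rows lie within a bounded distance of one another. Hence $W$ is coercive on the feasible set and attains its minimum. Any minimizer $\mu$ satisfies

$$W(\mu)\le W(\mu^*)\le L(\mu_1^*,\dots,\mu_r^*),\qquad W(\mu)+\lambda\Phi(\mu)\le\Lambda(\mu^*). \tag{B.1}$$

*Step 1: no centroid serves two communities.* The function $\Phi$ is $\kappa$-Lipschitz in each row with respect to the Euclidean norm. Moving $\mu_a^*$ toward $m_a$ therefore shows that $2\pi_a\|\mu_a^*-m_a\|_2\le\lambda\kappa$. Since $1\le\rho r\pi_{\min}$,

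$$W(\mu)\le\sigma^2+\frac{r\lambda^2\kappa^2}{4\pi_{\min}}\le82\,\pi_{\min}E^2.$$

Each community thus has a node within $\sqrt{82}\,E$ of a centroid. Every node of that community is then within $\sqrt{82}\,E+2\sigma$ of its own centroid. So every centroid used by $C_a$ lies within $\sqrt{82}\,E+3\sigma<\Delta/2$ of $m_a$. The sets $S_a$ of indices of the centroids used by $C_a$ are consequently disjoint.

*Step 2: no community is split.* Choose $k_a,l_a\in S_a$ to maximize $\delta_a=\|\mu_{k_a}-\mu_{l_a}\|_2$. Then $\delta_a=0$ exactly when $|S_a|=1$.

For $k,l\in S_a$, the affine function $z\mapsto\|z-\mu_k\|_2^2-\|z-\mu_l\|_2^2$ is $2\delta_a$-Lipschitz and is nonpositive at some node of $C_a$. It is therefore at most $4\sigma\delta_a$ on $C_a$. It follows that

$$L(\mu_{k_1},\dots,\mu_{k_r})\le W(\mu)+4\sigma\pi_{\max}\sum_a\delta_a, \tag{B.2}$$

and the same holds with $l_a$ in place of $k_a$.

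Let $\nu$ have first rows $\mu_{k_1},\dots,\mu_{k_r}$. Replace all the other rows of $\mu$ by their average in the fusion case, and by zero in the other case. Define $\nu'$ in the same way from $l_1,\dots,l_r$. We claim that

$$2\Phi(\mu)-\Phi(\nu)-\Phi(\nu')\ge\frac12\sum_a\delta_a. \tag{B.3}$$

For $\Phi=\sum_k\|\mu_k\|$, the left side is at least $\sum_{a:\delta_a>0}(\|\mu_{k_a}\|+\|\mu_{l_a}\|)\ge\sum_a\delta_a$.

In the fusion case, averaging removes every term between two replaced rows. By convexity, it does not increase the sum of the terms between kept and replaced rows. Let $U$ be the set of indices other than the $k_a$ and $l_a$, so that $|U|\ge K-2r\ge K/2$. The left side of (B.3) is at least

$$\frac1K\sum_{a:\delta_a>0}\ \sum_{k\in U}\big(\|\mu_{l_a}-\mu_k\|+\|\mu_{k_a}-\mu_k\|\big)\ge\frac12\sum_a\delta_a.$$

This proves the claim. Combining (B.1)–(B.3),

$$2\Lambda(\mu^*)\le\Lambda(\nu)+\Lambda(\nu')\le2\Lambda(\mu^*)+\Big(8\sigma\pi_{\max}-\frac\lambda2\Big)\sum_a\delta_a.$$

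The coefficient of the sum is negative, so every $\delta_a$ is zero. Together with Step 1, this proves recovery. ∎

## Appendix C. Proof of Theorem 3

Let $g=\mathbb E|\xi_1|\in(0.79,0.8)$. The hypothesis gives $\Delta^2\le(r-3)g^2/64$. Let $W_\infty$ and $L_\infty$ be the population versions of $W$ and $L$, and put $B=[-(q+2)\Delta,(q+2)\Delta]$. Almost surely, the following hold for all large $n$:

- (a) each $C_a$ has more than $n/(3r)$ nodes on each side of $a\Delta$, and $n^{-1}\sum_i\xi_i^4\le4$;
- (b) $|L-L_\infty|\le10^{-3}/r$ on $B^r$;
- (c) $|W-W_\infty|\le10^{-3}/r$ for all centroid vectors with at most $r+1$ distinct entries, all in $B$.

These follow from the strong law of large numbers. For uniformity in (b) and (c), note that the functions concerned have almost surely bounded Lipschitz constants on the compact sets $B^r$ and $B^{r+1}$. None of these events depends on $K$ or $\Omega$.

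Suppose that a minimizer $\mu$ has misclassification rate $\varepsilon\le10^{-5}r^{-2}$, with matched centroids $y_a$. By (a), $y_a$ receives nodes on both sides of $a\Delta$. The $y_a$ are therefore distinct, and $y_a$ is a nearest centroid to $a\Delta$. So (A.3) holds with $\eta_a=y_a$ and $x_a=a\Delta$. This gives $|y_a-a\Delta|\le\Delta$ for $|a|<q$, and then $|y_a-a\Delta|\le2\Delta$ for $|a|=q$. By the Cauchy–Schwarz inequality,

$$L(y)-W(\mu)\le\frac1n\sum_{i\text{ misclassified}}(2\xi_i^2+8\Delta^2)\le4\sqrt\varepsilon+8\Delta^2\varepsilon<\frac{0.013}{r}. \tag{C.1}$$

Form $\bar\mu$, $c_a$ and $b_a$ as in Lemma A.1. Then $\Omega(\bar\mu)\le\Omega(\mu)$, (A.1) holds, and

$$A:=1+\frac2r\sum_{a=1}^qb_a^2\le L_\infty(y).$$

We construct $\nu$ from $\bar\mu$ by pinches so that $W_\infty(\nu)\le A-g^2/(32r)$.

Suppose first that $b_a\le g/4$ for some $a\ge2$. Pinch $(c_a,0)$ to $(c_a-t,t)$, where $t=g/8<\Delta<c_a$. Assign the positive part of the central component to $t$. Then

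$$W_\infty(\nu)-A\le\frac1r\Big(2b_at+t^2-gt+\frac{t^2}2\Big)\le\frac1r\Big(2t^2-\frac{gt}2\Big)=-\frac{g^2}{32r}.$$

Otherwise, $A\ge1+(r-3)g^2/(16r)$. The pinches in Step 2 of Appendix A give

$$W_\infty(\nu)\le1+\frac{2\Delta^2}r\le A-\frac{(r-3)g^2}{32r}\le A-\frac{g^2}{32r}.$$

In both cases, (c) applies to $\nu$. Since $g^2/32>0.0195$, properties (b) and (c) and inequality (C.1) give

$$W(\nu)\le L(y)-\frac{0.0175}{r}<W(\mu).$$

As $\Omega(\nu)\le\Omega(\mu)$, this contradicts minimality. ∎

## Appendix D. Proof of Proposition 1

Put $d=3\sqrt\rho\,\sigma$. The closed balls $B_a$ with centers $m_a$ and radius $d+2\sigma$ are disjoint. Given $\mu$, let $n_a$ be the number of distinct centroids in $B_a$, capped at $2$. Let $W_a$ and $V_a$ be the contributions of $C_a$ to $W(\mu)$ and $V$, so that $V_a\le\lambda/2$.

Call $a$ *good* if $n_a=1$ and some centroid is within $d$ of $m_a$. In that case, all of $C_a$ uses this centroid, and $W_a+\lambda n_a\ge V_a+\lambda$.

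If $a$ is not good, then either $n_a=2$ or $W_a\ge\pi_a(d-\sigma)^2\ge2\lambda$. In both cases, $W_a+\lambda n_a\ge V_a+3\lambda/2$.

If $\mu$ does not recover the embedding, some $a$ is not good, and so

$$W(\mu)+\lambda\sum_an_a\ge V+\lambda r+\frac\lambda2. \tag{D.1}$$

In case (i), the true means, repeated as needed, have objective at most $V+\lambda r$. So (D.1) rules out $\mu$ as a minimizer.

In case (ii), a feasible $\mu$ has $\sum_an_a\le r$. Thus (D.1) gives $W(\mu)>V$, whereas the true means have loss at most $V$.

In case (iii), each centroid in a ball $B_a$ costs at least $\lambda(1-R/H)$. The objective of $\mu$ is therefore at least $V+\lambda r+\lambda/2-2r\lambda R/H$. The true means, with all spare centroids at $He_1$, have objective at most $V+\lambda r+r\lambda R/H$. This is smaller because $H>6rR$. ∎

## Appendix E. Proof of Theorem 4

For centroids on the first axis, let $N(x)$ count those with first coordinate greater than $x$. Counting the pairs separated by $x$ gives

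$$F_1=\int_{\mathbb R}h(N(x))\,dx,\qquad h(k)=k(K-k). \tag{E.1}$$

Take the minimizer $\bar\mu$ of Lemma A.1, and move one zero row to $te_1$, where $0<t<c_1$. Then $F_1$ increases by $(K-r)t$, and $G$ increases by $O(t^2)$. The loss decreases by at least $\rho\pi_1(\sigma t-t^2/2)$. Minimality gives

$$\lambda_1(K-r)\ge\rho\pi_1\sigma. \tag{E.2}$$

Now start again from $\bar\mu$. Replace $\pm c_qe_1$ by $\pm x_{q-1}e_1$, and replace $\pm c_{q-1}e_1$ by two zero rows. By (A.1), $G$ does not increase. By (A.2), $W$ increases by at most $2\pi_1(x_q-x_{q-1})^2$.

On $x>0$, the count $N(x)$ is at most $q$ and does not increase. By (A.1), its integral over this half-line falls by $c_q+c_{q-1}-x_{q-1}\ge x_{q-1}$. For $1\le k\le q$, we have $h(k)-h(k-1)=K-2k+1>K-r$. By (E.1) and symmetry, $F_1$ falls by at least $2(K-r)x_{q-1}$. Minimality and (E.2) yield

$$2\pi_1(x_q-x_{q-1})^2\ge2\lambda_1(K-r)x_{q-1}\ge2\rho\pi_1\sigma x_{q-1}.\qquad∎$$

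## Appendix F. Proof of Theorem 5

Put $w=M\Delta$ and $D=11Mw$. Use three blocks of $M$ communities, centered at $-D$, $0$ and $D$. Within each block, consecutive means are $\Delta$ apart. Each community has half of its nodes at each of the two points at distance $\sigma$ from its mean. Every node is within $w$ of the center of its block.

Suppose that $\mu$ fails to recover only $u\le M/2-2$ communities. We construct $\nu$ with smaller $W$ and no larger $F_1$ or $G$. Then $\mu$ cannot minimize (2) or (3).

*Lower bounds for the penalties of $\mu$.* Let $n_+$ and $n_-$ count the clusters that meet the right and left blocks. Each community meets at most two clusters, so $n_\pm\le M+u\le3M/2$.

At most one of the centroids used by the right block lies below $D-w$. The other two blocks use at least $2M-u\ge n_+$ centroids, at most one of which exceeds $w$. For $w<x<D-w$, both $N(x)$ and $K-N(x)$ are therefore at least $n_+-1$, so $h(N(x))\ge h(n_+-1)$. The same argument applies on the left. With $j=n_++n_--4\le3M$, we obtain from (E.1) that

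$$F_1(\mu)\ge(D-2w)\sum_\pm h(n_\pm-1),\qquad G(\mu)^2\ge(j+2)(D-w)^2.$$

*Construction of $\nu$.* Partition each outer block according to the clusters of $\mu$. Its communities form $M/2$ disjoint adjacent pairs, and at least two of these pairs consist of recovered communities. Merge the two communities in each of two such pairs. Place a centroid at the mean of each of the resulting $n_\pm-2$ parts. Also place a centroid at each of the $2M$ distinct points of the middle block. This uses at most $5M\le K$ centroids. Put the rest at zero.

Each of the four merges adds $\Delta^2/(2r)$ to the loss. The loss on the middle block falls from at least $(M-u)\sigma^2/r$ to zero. Hence

$$W(\nu)-W(\mu)\le\frac{2\Delta^2}r-\frac{M\sigma^2}{2r}<0.$$

*Comparison of the penalties.* The matrix $\nu$ arises from one with $n_\pm-2$ entries at $\pm D$, and all others zero, by moving at most $5M$ entries by at most $w$ each. Thus

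$$F_1(\nu)\le D\sum_\pm h(n_\pm-2)+5MKw,\qquad G(\nu)^2\le j(D+w)^2+2Mw^2.$$

We have $h(n_\pm-1)-h(n_\pm-2)=K-2n_\pm+3\ge K/2$ and $\sum_\pm h(n_\pm-1)\le3MK$. Therefore

$$F_1(\mu)-F_1(\nu)\ge DK-11MKw=0,$$

$$G(\mu)^2-G(\nu)^2\ge2(D-w)^2-4jDw-2Mw^2\ge(200-132-2)M^2w^2>0.$$

Every minimizer consequently has $u\ge M/2-1$. Since $M>16$, this is at least $3M/7=r/7$. ∎
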